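# Straggler-Resilient Clustering at the Minimum Possible Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed clustering algorithms of Gandikota, Mazumdar and Rawat need a data assignment in which the responding nodes can be combined with *non-negative* weights. Gradient codes allow weights of both signs and tolerate $t$ stragglers among $s$ nodes while each node stores a $(t+1)/s$ fraction of the data, which is optimal. We ask what the sign restriction costs. We show that it costs nothing whenever $t\ne1$ and $s\ge C_0(t+1)$, for an absolute constant $C_0$. The case $t=1$ is a true exception, and $C_0$ must exceed $3.14$. The recovery vectors in our basic construction come from an operator solution of a classically unsolvable linear system.

## 1 Introduction

A dataset that is too large for one machine is usually clustered by spreading it over $s$ compute nodes. Each node summarizes its share, and a coordinator clusters the summaries. Some nodes, the *stragglers*, may never respond, and the points they hold may be the ones that determine the solution.

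Gandikota, Mazumdar and Rawat [1] address this by storing each point on several nodes. The coordinator rescales the summaries it receives so that every point is counted about once. The scale factors must be non-negative, because the guarantees of the local summaries are inequalities. The assignment constructed in [1] has logarithmic redundancy and handles random stragglers. The framework was later extended to Byzantine nodes [2].

Without the sign restriction, this is gradient coding [3]. There, a load of $(t+1)/s$ of the data per node is necessary and sufficient against $t$ worst-case stragglers, for all $t<s$. The fractional repetition code of [3] attains this load with non-negative weights, but only when $t+1$ divides $s$. Binary gradient codes [4, 5] remove the divisibility condition at the price of unequal loads. Further special parameters follow from work on the Manickam–Miklós–Singhi conjecture [6, 7, 8] (cf. Remark 1).

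In this paper, we attain the optimal load with non-negative weights for every $t\neq1$ and every $s\ge C_0(t+1)$. We first give an explicit assignment for the case where $t+1$ is a cube (cf. Section 3.2). We then show how to pass from one value of $t$ to another (cf. Section 3.3), and that boundedly many such steps reach all parameters (cf. Section 3.4). Section 3.5 shows that neither hypothesis can be dropped.

## 2 Background

We first recall the requirement on the data assignment and two tools. We then state our objective.

### 2.1 Straggler-resilient data assignment

Let $P$ be a set of $n$ points, and let node $i$ store $P_i\subseteq P$. The *load* is $\max_i|P_i|/n$. The following is the straggler-resilience property of [1] in its strongest form, with distortion $\delta=0$.

**Property 1.** For every set $F$ of at most $t$ nodes, there is a *recovery vector* $\mathbf b\in\mathbb R^s_{\ge0}$ that vanishes on $F$ and satisfies $\sum_{i:\,\mathbf p\in P_i}b_i=1$ for all $\mathbf p\in P$.

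Under Property 1, $\sum_i b_i\,\mathrm{cost}(P_i,C)=\mathrm{cost}(P,C)$ for every set $C$ of centers or subspaces. Hence local $\epsilon$-coresets, rescaled by $\mathbf b$, form an $\epsilon$-coreset of $P$, and the $k$-median algorithm of [1] has approximation factor $3$.

Every point must be stored at least $\ell:=t+1$ times, so the load is at least $\ell/s$. Equality holds exactly when each point is stored $\ell$ times and all nodes store equally many points. Grouping points by the nodes that store them gives the following definition.

**Definition 1.** An *$(s,\ell)$-scheme* consists of $s$ nodes and finitely many *batches*. Each batch is a set of $\ell$ nodes and has a positive rational *size*. We require that:

1. the total size of the batches containing a node is the same positive number for all nodes;
2. for every set $F$ of fewer than $\ell$ nodes, some $\mathbf b\ge0$ vanishes on $F$ and sums to $1$ on every batch.

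The *width* of a scheme is the least number of batches that cover all nodes.

A scheme of width $\kappa$ has $s\le\kappa\ell$. Averaging the batch equations by size shows that every recovery vector satisfies
$$\sum_i b_i=s/\ell. \tag{1}$$
In particular, no recovery vector is integral when $\ell\nmid s$. This is why binary decoding cannot attain the optimal load in that case.

**Remark 1.** View the points as vertices and the nodes as edges of a hypergraph. By Farkas' lemma, the second condition says that every vertex weighting with non-negative sum has at least $\ell$ non-negative edges (see [6] for this duality). This is the *MMS property* of Pokrovskiy [7].

His hypergraphs give $(s,\ell)=(N(q-1)^2,\,q(q-1)^2)$ for $q\ge3$ and $N\ge10^{46}q$. The recent proofs of the Manickam–Miklós–Singhi conjecture [8] give $(s,\ell)=\big(\binom Nq,\binom{N-1}{q-1}\big)$ for $N\ge4q$. In our problem both $s$ and $\ell$ are prescribed. For prime $\ell$, for instance, neither family contains a case with $\ell\nmid s$.

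### 2.2 Two tools

A *line* of a $4\times4$ array is a row or a column. The next result is the case of the graph $K_{4,4}$ in a theorem of Slofstra and Zhang.

**Theorem 1 ([9, Theorem 1.3]).** Let $q\ge2$, and fix an integer $c_v$ for each line $v$. Let $\Gamma$ be the group generated by a central element $J$ and one element $X_e$ for each cell $e$, subject to the following relations: $J^q=X_e^q=1$, generators in a common line commute, and $\prod_{e\in v}X_e=J^{c_v}$ for each line $v$. Then $J$ has order exactly $q$ in $\Gamma$.

We also use the fractional form of Hall's theorem. Let each $x\in L$ have supply $\sigma_x\ge0$ and each $y\in R$ have demand $1$, with $\sigma(L)=|R|$. Suppose some pairs $(x,y)$ are *live*. The demands can be met along live pairs if and only if
$$\sigma(X)+|Y|\le|R| \tag{2}$$
for all nonempty $X\subseteq L$ and $Y\subseteq R$ with no live pair between them.

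### 2.3 The price of non-negativity

We study the following question: *Does requiring a non-negative recovery vector force any node to store more data than an optimal gradient code would give it?* Equivalently, for which $s$ and $\ell$ does an $(s,\ell)$-scheme exist?

## 3 Main Results

**Theorem 2.** There is an absolute constant $C_0$ such that an $(s,t+1)$-scheme exists for every $t\ne1$ and every $s\ge C_0(t+1)$.

Thus Property 1 holds with load exactly $(t+1)/s$ whenever $n$ is a multiple of a suitable $n_0(s,t)$. For other $n$, Carathéodory's theorem lets us keep at most $s$ batches. Rounding their sizes then leaves fewer than $(t+1)n/s+s$ points on each node. The coordinator can find $\mathbf b$ by linear programming.

We prove Theorem 2 in Section 3.4. The proofs of the lemmas are in the appendix.

### 3.1 Combining schemes

A single batch is an $(\ell,\ell)$-scheme of width $1$. Schemes can be combined in two ways.

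**Lemma 1.** Suppose we have an $(s_1,\ell_1)$-scheme and an $(s_2,\ell_2)$-scheme, of widths $\kappa_1$ and $\kappa_2$.

- *(Union.)* If $\ell_1=\ell_2$, there is an $(s_1+s_2,\ell_1)$-scheme of width at most $\kappa_1+\kappa_2$.
- *(Stacking.)* If $s_1/\ell_1=s_2/\ell_2$, there is an $(s_1+s_2,\ell_1+\ell_2)$-scheme of width at most $\max(\kappa_1,\kappa_2)$.

Unions of single batches are the fractional repetition codes. The difficulty is to produce a non-integral ratio $s/\ell$.

### 3.2 Explicit schemes from a $4\times4$ array

Suppose each node $i$ carries a unit vector $v_i\in\mathbb C^\ell$, and each batch is an orthonormal basis. For any $\ell-1$ stragglers, some unit vector $\psi$ is orthogonal to all their vectors. Then $b_i=|\langle\psi,v_i\rangle|^2$ is a recovery vector.

Such configurations are studied as Kochen–Specker sets [10] and as quantum perfect matchings [11]. We need a version of the argument in which a trace replaces the dimension.

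**Lemma 2.** Let $\mathcal M$ be a von Neumann algebra with a faithful normal tracial state $\tau$. Assign a projection $\Pi_i\in\mathcal M$ to each node so that $\sum_{i\in T}\Pi_i=1$ for every batch $T$. If $\sum_{i\in F}\tau(\Pi_i)<1$, then some recovery vector vanishes on $F$.

The operators appear only in the analysis. The assignment itself is elementary and, like that of [7], is built from unions of intervals.

> **Algorithm 1: Array assignment**
>
> 1. Input: integers $q\ge2$ and $N\ge16(q-1)$, and $N$ batches of equal size.
> 2. Put a list of $q-1$ batches in each cell of a $4\times4$ array. Call the remaining batches *spare*.
> 3. A *pattern* on a line assigns $x_e\in\{0,\dots,q-1\}$ to each of its four cells. From cell $e$, a row pattern takes the first $x_e$ batches and a column pattern takes the last $q-1-x_e$. Patterns on the first row also take all spare batches.
> 4. Call a pattern *admissible* if the number of batches it takes is divisible by $q$.
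> 5. For each admissible pattern, write down its batches cell by cell, reading forwards for a row and backwards for a column. Append any spare batches in a fixed order. Cut this sequence into groups of $q$, and create one node storing each group.

**Theorem 3.** Algorithm 1 produces an $(Nq^2,q^3)$-scheme of width at most $32+\lceil N/q\rceil$.

*Proof.* A pattern on a line $v$ is admissible exactly when $\sum_{e\in v}x_e\equiv c_v\pmod q$, for a constant $c_v$. Each line therefore has $q^3$ admissible patterns, and $q^2$ of them have a given value in a given cell.

The $j$-th batch of cell $e$ is taken by the row patterns with $x_e\ge j$ and by the column patterns with $x_e<j$. It is thus stored on $(q-j)q^2+jq^2=q^3$ nodes. Each spare batch is also stored on $q^3$ nodes. Since every node stores $q$ batches, the loads are equal and there are $Nq^2$ nodes.

For the width, mark both ends of every list and every $q$-th spare batch, starting with the first. Each sequence in Step 5 splits into runs of length at most $q$ that begin with a marked batch. Hence every node stores a marked batch.

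It remains to find recovery vectors. Let $\Gamma$ be as in Theorem 1, and let $\omega=\exp(2\pi\sqrt{-1}/q)$. In the group von Neumann algebra of $\Gamma$, the central projection $\frac1q\sum_{a=0}^{q-1}\omega^{-a}J^a$ is nonzero, because $J$ has order $q$. Cutting down by this projection gives an algebra $(\mathcal M,\tau)$ in which $J=\omega$.

Let $\Pi_e(a)$ be the spectral projection of $X_e$ for the eigenvalue $\omega^a$. For a pattern $x$ on $v$, put $\Pi_{v,x}=\prod_{e\in v}\Pi_e(x_e)$. This is a projection, and it is zero unless $x$ is admissible. Assign it to every node created from $x$. For the $j$-th batch $T$ of cell $e$,
$$\sum_{i\in T}\Pi_i=\sum_{a\ge j}\Pi_e(a)+\sum_{a<j}\Pi_e(a)=1.$$
For a spare batch, the sum runs over all admissible patterns of the first row and is also $1$.

Now let $\gamma\in\mathbb Z_q^{4\times4}$ be uniformly random with all line sums zero. The operators $\omega^{\gamma_e}X_e$ satisfy the same relations, and using them replaces $\Pi_{v,x}$ by $\Pi_{v,\,x-\gamma|_v}$. The pattern $x-\gamma|_v$ is uniform among the admissible patterns on $v$. So each node's projection has expected trace $q^{-3}$. If $|F|<q^3$, some $\gamma$ gives $\sum_{i\in F}\tau(\Pi_i)<1$, and Lemma 2 applies. ∎

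This already gives nearly optimal load, with a small explicit constant.

**Corollary 1.** Let $\ell=t+1\ge16$, $s\ge16\ell$ and $q=\lfloor\ell^{1/4}\rfloor$. For all suitably divisible $n$, an explicit assignment satisfies Property 1 with load at most $(1+1/q)^2\,\ell/s$.

*Proof.* Let $u=\lceil\ell/q^3\rceil$ and $\ell'=uq^3\le(1+1/q)\ell$. Then $N=\lfloor sq/\ell'\rfloor\ge16(q-1)$. Stack $u$ copies of the scheme in Theorem 3, and leave the unused nodes empty. The load is $q/N\le(1+1/N)\ell'/s$. ∎

### 3.3 Changing the replication factor

In Theorem 3, the denominator of $s/\ell$ is at most $\ell^{1/3}$, whereas Theorem 2 needs denominators as large as $\ell$. Our second construction exchanges the roles of the two parameters. Its input has replication $m$ and a number of nodes divisible by $\ell$. Its output has replication $\ell$, and $m$ determines its number of nodes modulo $\ell$.

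> **Algorithm 2: Exchange**
>
> 1. Input: integers $\ell,h$ and a $(K\ell,m)$-scheme of width at most $\kappa$, where $K$ and $\kappa$ are integers. Put $D=h\kappa$ and $\phi=m/(K\ell)$.
> 2. Take $h$ copies of the scheme, each with batch sizes summing to $1$. Give each copy $\ell-m$ new *padding* nodes, and add them to all of its batches.
> 3. Partition the original nodes of each copy into $\kappa$ *ports*, possibly empty, each contained in a batch of that copy.
> 4. Create $D+hK$ *left* batches of size $1-\phi$, and put each port in its own left batch. Fill every left batch up to $\ell$ nodes with new *link* nodes. This takes $D\ell$ links.
> 5. Create $D$ *right* batches of size $\phi$. Going through the left batches in turn, deal their links cyclically to the right batches.

**Lemma 3.** Suppose $\ell\ge4m$, $h\ge2\ell/m$ and $\ell\ge20h\kappa$. Then Algorithm 2 produces an $(s,\ell)$-scheme of width at most $3h\kappa$ with $s\equiv-hm\pmod\ell$.

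Lemma 3 needs $\ell$ to be large. For small $\ell$ we use a sparse expander instead, with no useful bound on $s$.

**Lemma 4.** For every $\ell\ge3$ and every integer $r$, there is an $(s,\ell)$-scheme with $s\equiv r\pmod\ell$.

### 3.4 Reaching all parameters

Call a rational number $\alpha$ *$\kappa$-attainable at $\ell$* if some $(s,\ell)$-scheme of width at most $\kappa$ has $s/\ell\equiv\alpha\pmod1$. Lemma 1 has three consequences.

- **(a)** If $\alpha$ is $\kappa$-attainable at $\ell$, then every $s\ge\kappa\ell$ with $s/\ell\equiv\alpha$ admits a scheme of width at most $\kappa+s/\ell$. To see this, add single batches.
- **(b)** If $\alpha$ and $\alpha'$ are $\kappa$- and $\kappa'$-attainable at $\ell$, then $\alpha+\alpha'$ is $(\kappa+\kappa')$-attainable at $\ell$.
- **(c)** If $\alpha$ is $\kappa$-attainable at each of $\ell_1,\dots,\ell_j$, it is $(2\kappa+1)$-attainable at every sum of these numbers, with repetitions allowed. Use (a) to bring all the ratios to one value in $[\kappa,\kappa+1)$, and then stack.

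Below, $O(1)$ always denotes an absolute constant. A first use of Lemma 3 frees us from cubes.

**Lemma 5.** There is an absolute constant $c$ such that every fraction $a/q$ is $O(1)$-attainable at every multiple of $q$ that is at least $cq^5$.

A second use gives the main theorem.

*Proof of Theorem 2.* By (a), it suffices to show that every $r/\ell$ is $O(1)$-attainable at every $\ell\ne2$. The case $\ell=1$ is trivial, and Lemma 4 covers any bounded range of $\ell\ge3$. So assume that $\ell$ exceeds a large absolute constant.

Put $x=\frac12(\ell/42)^{1/6}$. Call an integer *good* if it is a product of six pairwise coprime integers in $[x,14x]$.

*Step 1: good numbers.* A good $m$ satisfies $m\ge x^6\ge c(14x)^5$. By the Chinese remainder theorem, any fraction with denominator $m$ is, modulo $1$, a sum of six fractions whose denominators are its six factors. By Lemma 5 and (b), it is $K$-attainable at $m$, for an absolute integer $K$.

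*Step 2: sums of good numbers.* Choose distinct primes $p_1,\dots,p_6\in[x,2x]$, and let $Q$ be their product. Then $Q$ is good and $\ell/2688\le Q\le\ell/42$.

Let $r\in[\ell,2\ell)$ be an integer. For each $i$, six integers $r_i\in[p_i,7p_i)$ satisfy $r_iQ/p_i\equiv r\pmod{p_i}$. Each of the other five primes divides at most one of them. So we can choose $r_i$ such that $m_i=r_iQ/p_i\in[Q,7Q)$ is good.

The sum $\sum_i m_i$ is congruent to $r$ modulo $Q$ and is less than $42Q\le r$. Adding copies of $Q$, we write $r$ as a sum of at most $5376$ good numbers, all in $[\ell/2688,\ell/6]$.

*Step 3: exchange.* Let $m$ be one of these summands. By Step 1 and (a), there is a $(K\ell,m)$-scheme of width $O(1)$. Lemma 3 applies to it with $h=6000$ and with $h=6001$, so $-hm/\ell$ is $O(1)$-attainable at $\ell$.

By (b), the same holds for $-hr/\ell$, for every residue $r$ modulo $\ell$. Finally, $r=-6000\,r-6001\,(-r)$, and one more use of (b) completes the proof. ∎

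### 3.5 When non-negativity has a cost

Both hypotheses of Theorem 2 are needed. The second part below adapts the standard counterexamples in the Manickam–Miklós–Singhi problem (see [7]).

**Theorem 4.** Suppose an $(s,\ell)$-scheme exists, and let $p=\ell/s$.

1. If $\ell=2$, then $s$ is even.
2. Either $p\in\{1,\frac12,\frac13\}$ or $(1-p)^3\ge p$. The latter means $s/\ell\ge3.147\ldots$

*Proof.* If $\ell=2$, the batches are the edges of a graph on the nodes. Make one node of a connected component straggle. The recovery vector then alternates between $0$ and $1$ on that component, which is therefore bipartite. Its two sides carry the same total load, so they have the same number of nodes.

For the second part, draw three batches independently, with probability proportional to size. A given node lies in each with probability $p$.

- If $\frac12<p<1$, let $F$ be the nodes outside the first batch. Then $|F|=(1-p)s<\ell$, and recovery gives $\sum_ib_i=1$.
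- If $\frac13<p<\frac12$, let $F$ be the nodes in at least two of the three batches. Then $\mathbb E|F|=(3p^2-2p^3)s<\ell$. For an outcome with $|F|<\ell$, recovery gives $\sum_ib_i\ge3$.
- If $p<\frac13$ and $(1-p)^3<p$, let $F$ be the nodes in none of the three. Again $\mathbb E|F|<\ell$. For an outcome with $|F|<\ell$, recovery gives $\sum_ib_i\le3$.

Each case contradicts (1). ∎

## 4 Examples

When $\ell\nmid s$, fractional repetition has load $1/\lfloor s/\ell\rfloor$. The table compares it with three optimal schemes. The first uses the 18 vectors in $\mathbb R^4$ of [10], which form nine bases with each vector in two of them.

| $s$ | $t$ | Construction | Load | Fractional repetition |
|---|---|---|---|---|
| 18 | 3 | vectors of [10] | $2/9$ | $1/4$ |
| 68 | 7 | Algorithm 1, $q=2$, $N=17$ | $2/17$ | $1/8$ |
| 288 | 26 | Algorithm 1, $q=3$, $N=32$ | $3/32$ | $1/10$ |

The saving is always less than a factor $1+1/\lfloor s/\ell\rfloor$. The point of Theorem 2 is that the lower bound is met exactly, with no divisibility condition.

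## 5 Conclusion and Future directions

Apart from the case of one straggler, non-negative recovery needs no more storage than gradient coding, as long as the stragglers form a small enough constant fraction of the nodes. The constant $C_0$ from our proof is enormous, while Theorem 4 only shows $C_0>3.14$. We do not know the best value, even for large $t$.

It would also be useful to have a direct decoding rule for Algorithm 1. Our proof shows that the coordinator's linear program is feasible, but it does not give a faster way to solve it.

## A Missing proofs from Sections 3.1 and 3.2

*Proof of Lemma 1.* For the union, place the two schemes on disjoint node sets and rescale the sizes so that the loads agree. Recover in each scheme separately.

For stacking, normalize the sizes in each scheme to sum to $1$. For every pair of batches $T_1,T_2$, one from each scheme, form the batch $T_1\cup T_2$ with the product of their sizes. Every node keeps its load $\ell_1/s_1=\ell_2/s_2$.

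If there are fewer than $\ell_1+\ell_2$ stragglers, then for some $j$ the $j$-th scheme contains fewer than $\ell_j$ of them. Use its recovery vector, extended by zero. Pairing up the two covers gives the bound on the width. ∎

*Proof of Lemma 2.* By Kaplansky's formula, projections satisfy $\tau(\Pi\vee\Pi')\le\tau(\Pi)+\tau(\Pi')$. Hence $\Psi=1-\bigvee_{i\in F}\Pi_i$ has positive trace. The numbers $b_i=\tau(\Psi\Pi_i\Psi)/\tau(\Psi)$ are non-negative, vanish on $F$, and sum to $1$ on each batch. ∎

## B Missing proofs from Section 3.3

*Proof of Lemma 3.*

**Parameters.** Every batch has $\ell$ nodes, and every node has total size $1$:

- an original node receives $\phi$ from its copy and $1-\phi$ from its left batch;
- a link receives $1-\phi$ from its left batch and $\phi$ from its right batch;
- a padding node receives $1$ from its copy.

The number of nodes is $hK\ell+h(\ell-m)+D\ell\equiv-hm\pmod\ell$. The left batches, together with one batch from each copy, cover all nodes. Since $K\ell\le\kappa m$, the width is at most $D+hK+h\le3h\kappa$.

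**Dead pairs.** Fix fewer than $\ell$ stragglers. Let $L$ and $R$ be the sets of left and right batches. Any $x\in L$ and $y\in R$ share at least $\lfloor(\ell-m)/D\rfloor\ge0.7\ell/D$ links. Call the pair *dead* if all of these links straggle, and live otherwise.

Since $D\ge8$, there are fewer than $D/0.7<2(D-1)$ dead pairs. Call a member of $L\cup R$ *exceptional* if it lies in at least $D$ dead pairs. At most one batch is exceptional, because two would give at least $2D-1$ dead pairs.

**Weights on the copies.** For each copy $c$ we choose a number $E_c\in[0,1]$. Its original nodes get $E_c$ times a recovery vector of the input scheme that avoids the stragglers. One non-straggling padding node gets $1-E_c$. This satisfies all batches of the copy. No recovery vector is needed if $E_c=0$, and no padding node is needed if $E_c=1$.

Let $z_x$ be the resulting weight of the port in $x\in L$, with $z_x=0$ if there is no port. A port lies inside a batch of its copy, so $z_x\le1$.

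We first deal with the exceptional batch, if there is one.

- Suppose $x\in L$ is exceptional. All its links straggle, so its port has some size $\rho\ge1$, and there are at most $\rho-1$ other stragglers. Take a batch of the input scheme containing this port, and treat its other $m-\rho$ nodes as stragglers too. This makes at most $m-1$ in all. With $E_c=1$ for this copy, we get $z_x=1$.
- Suppose $y\in R$ is exceptional. At least $0.7\ell$ links straggle, so each copy keeps one of its $\ell-m\ge0.75\ell$ padding nodes. Some pair $(x_0,y)$ is live, since $y$ has $\ell$ nodes. If $x_0$ has a port, set $E_c=0$ for the copy it belongs to. In either case $z_{x_0}=0$.

For each other copy, set $E_c=0$ if at least $m$ of its original nodes straggle. Set $E_c=1$ if all its padding nodes straggle. These two events cannot occur together. In all remaining copies, $E_c$ is unrestricted.

At most two of the $E_c$ have been fixed to $1$, and at most $\ell/m+1$ have been fixed to $0$. The hypotheses give
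$$2\le hm/\ell\le h-\ell/m-1.$$
We can therefore arrange that $\sum_cE_c=hm/\ell$. By (1), applied to the input scheme,
$$\sum_xz_x=\frac{K\ell}{m}\sum_cE_c=hK.$$

**Weights on the links.** The supplies $\sigma_x=1-z_x\in[0,1]$ sum to $D=|R|$. It remains to check (2), since the amount sent along a live pair can be put on one of its non-straggling links.

Suppose all pairs in $X\times Y$ are dead. If $|X|+|Y|\le D$, then (2) is immediate. Otherwise, $|X||Y|<2(D-1)$ forces $|X|=1$ or $|Y|=1$.

- If $X=\{x\}$, then $Y=R$. So $x$ is exceptional and $\sigma_x=0$.
- If $Y=\{y\}$, then $y$ is exceptional and $x_0\notin X$. So $\sigma(X)\le D-1$.

In both cases (2) holds. ∎

*Proof of Lemma 4.* Choose $h\ge\ell$ with $h\equiv r\pmod\ell$, and put $B=60\ell(h+1)$.

**The graph.** There are $\ell$-regular bipartite graphs of arbitrarily large girth in which every set $U$ of at most half the vertices has at least $|U|/30$ outgoing edges. Indeed, a large random $\ell$-regular graph has girth above any fixed bound with probability bounded away from zero [12]. With probability tending to one, its nontrivial eigenvalues are at most $2\sqrt{\ell-1}+0.1<\ell-1/15$ in absolute value [13]. Its bipartite double cover then has both properties.

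Take such a graph whose girth exceeds $B+1$ and is large enough that there are $h$ right vertices at mutual distance greater than $B+1$. Call these vertices *hubs*. Let $L$ be the set of left vertices, and let $R$ be the set of right vertices other than the hubs. A connected subgraph with at most $B$ vertices and no hub is a tree, and at most one of its vertices is adjacent to a hub.

**The scheme.** The batches are the vertices of $L$, with size $1$, and those of $R$, with size $\ell-1$. Each edge between $L$ and $R$ is a node and belongs to its two endpoints. Each hub is a node and belongs to its $\ell$ neighbors. Every batch has $\ell$ nodes, every node has total size $\ell$, and $s=\ell|R|+h\equiv r\pmod\ell$.

**Weights on the hubs.** Fix at most $\ell-1$ stragglers. Give the hubs weights in $[0,1]$ that sum to $h/\ell$ and vanish on stragglers, subject to two rules.

- (i) If the stragglers are the $\ell-1$ edges from a neighbor of a hub to $R$, that hub gets weight $1$.
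- (ii) If the stragglers are $\ell-1$ edges at some $y\in R$, and the remaining neighbor of $y$ is adjacent to a hub, that hub gets weight $0$.

Since $\ell\ge3$, at most one hub is affected by these rules. The weights exist because $1\le h/\ell\le h-(\ell-1)$.

For $x\in L$, let $\sigma_x$ be $1$ minus the weight of the adjacent hub, if there is one, and $1$ otherwise. Then $\sigma(L)=|R|$. Call the non-straggling edges between $L$ and $R$ live.

**Weights on the edges.** Suppose $X$ and $Y$ violate (2), and let $U=X\cup(R\setminus Y)$. Fewer than $\ell(h+1)$ edges leave $U$ from $X$, as each of them straggles or ends at a hub. Since $|X|\ge\sigma(X)>|R\setminus Y|$, regularity shows that even fewer leave from $R\setminus Y$. By expansion, $U$ or its complement has at most $B$ vertices.

Suppose $|U|\le B$. Some component $X_0\cup Y_0$ of the live graph on $U$ has $\sigma(X_0)>|Y_0|$, and hence $|Y_0|\le|X_0|-1$. This tree contains all live edges at $X_0$, so
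$$\ell|X_0|-1-(\ell-1)\le|X_0|+|Y_0|-1\le2(|X_0|-1).$$
As $\ell\ge3$, the set $X_0$ is a single vertex with no live edge. Rule (i) then gives $\sigma(X_0)=0$, a contradiction.

Suppose instead that the complement of $U$ has at most $B$ vertices. Since $\sigma(L\setminus X)<|Y|$, some component $X_0\cup Y_0$ of the live graph on $(L\setminus X)\cup Y$ has $|Y_0|>\sigma(X_0)\ge|X_0|-1$. This tree contains all live edges at $Y_0$, so
$$\ell|Y_0|-(\ell-1)\le|X_0|+|Y_0|-1\le2|Y_0|-1.$$
Thus $|X_0|=|Y_0|=1$, and the other $\ell-1$ edges at $Y_0$ straggle. The vertex in $X_0$ either has no adjacent hub or falls under rule (ii). So $\sigma(X_0)=1$, again a contradiction.

Hence (2) holds, and the live edges can be weighted to complete the recovery vector. ∎

## C Missing proofs from Section 3.4

*Proof of Lemma 5.* We may assume that $\gcd(a,q)=1$ and $q\ge2$. Fix an integer $M\in(q,2q]$ coprime to $q$, and fix $j\in\{2,3\}$.

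Let $\lambda\in\{100,101\}$. Apply Theorem 3 with modulus $M$ and $N=\lambda q\ge16(M-1)$, and stack $\lambda^2$ copies. This gives an $(\ell_\lambda,m)$-scheme with
$$\ell_\lambda=\lambda^3qM^2,\qquad m=\lambda^2M^3,$$
and width at most $\kappa=32+\lambda$.

Take $K=1$ and $h=j\lambda$. Then $\lambda/2\le\ell_\lambda/m<\lambda$ and $20h\kappa\le\lambda^3\le\ell_\lambda$, so Lemma 3 applies. It shows that $-hm/\ell_\lambda=-jM/q$ is $O(1)$-attainable at $\ell_{100}$ and at $\ell_{101}$. Theorem 3, with modulus $q$ and a suitable $N\in[16q,17q)$, shows that it is also $O(1)$-attainable at $q^3$.

Every integer $u\ge M^2(q^2+101^6)$ is a non-negative integer combination of $q^2$, $100^3M^2$ and $101^3M^2$. To see this, subtract fewer than $M^2$ copies of $q^2$ to reach a multiple of $M^2$. The quotient is at least $101^6$, so it is a non-negative combination of the coprime numbers $100^3$ and $101^3$.

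By (c), $-jM/q$ is therefore $O(1)$-attainable at every multiple $uq\ge cq^5$, for an absolute constant $c$. Finally, choose $M,M'\in(q,2q]$ with $M\equiv a$ and $M'\equiv-a\pmod q$. Then $a/q\equiv-2M/q-3M'/q\pmod1$, and (b) completes the proof. ∎
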